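\documentclass[11pt]{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\Sq}{\mathrm{Sq}}
\newcommand{\bSq}{\overline{\mathrm{Sq}}{}}
\newcommand{\done}{\hfill$\blacksquare$}
\begin{document}

\title{Lower Bounds on the Number of Continuous Empirical Moments that Determine a Sample on the Circle and on Other Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Suppose that a sample of $n$ points on a $d$-dimensional manifold is recorded only through the averages of $N$ continuous real functions. How large must $N$ be if every sample is to be recoverable? On the circle, Basu and Sengupta use $n$ complex Fourier moments, so that $N=2n$. We show that no choice of $2n-1$ continuous functions suffices. On a closed orientable surface we give $4n-1$ explicit moments that suffice, which is optimal when $n$ is a power of two. In higher dimensions the known general bounds on the least $N$ are $nd$ and $2nd+1$. We prove that $N\ge(2n-1)d+1$ on every closed manifold when $n$ and $d$ are powers of two. On $\R^d$ we prove, for every $n$, that $N\ge nd+\lfloor n/2\rfloor$ when $d\ge3$, and that $N\ge 2(d-1)n-(d-2)\log_2(n+1)$ when $d-1$ is a power of two. Hence the factor $2$ in the upper bound cannot be replaced by a smaller constant valid for all $n$ and $d$. For $d\ge2$ the lower bounds hold for arbitrary continuous symmetric statistics.
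\end{abstract}

\section{Introduction}
Let $\X$ be a smooth connected manifold of dimension $d$ without boundary. It is called closed if it is compact. A sample of size $n$ is an unordered list $x_1,\ldots,x_n$ of points of $\X$, with ties allowed. The samples form the space $\X^{(n)}$, the quotient of $\X^n$ by permutations. For a continuous $\phi:\X\to\R^N$, we refer to the $N$ coordinates of
\begin{equation}
P_n(\phi)=\frac1n\sum_{i=1}^n\phi(x_i)
\end{equation}
as empirical moments. A statistic \emph{determines the sample} if it is injective on $\X^{(n)}$. Let $m_n(\X)$ be the least number of empirical moments that determine the sample. Let $s_n(\X)$ be the least $N$ for which some continuous statistic $\X^{(n)}\to\R^N$, not necessarily an average, does so. Clearly $s_n(\X)\le m_n(\X)$.

Basu and Sengupta \cite{BS} build a density estimate on $S^1$ from the empirical Fourier coefficients. Their Proposition 1 says that the first $n$ coefficients determine the sample. This spends $2n$ real numbers on $n$ angles, and one may ask whether a better basis would need fewer. The same question arises on the spheres, groups and other manifolds which they mention as sample spaces. Three lines of earlier work bear on it.

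\subsection{Power Sums}
By Newton's identities, the averages of $x,x^2,\ldots,x^n$ determine a sample of real or complex numbers. On the other hand, $\X^{(n)}$ contains an open ball of dimension $nd$, so invariance of domain gives $s_n(\X)\ge nd$. Thus $m_n(\R)=n$ and $m_n(\R^2)=2n$. In machine learning, $m_n$ is the latent dimension needed for an injective sum representation of multisets. The case of the line is treated in \cite{Zaheer,Wagstaff}, and the bound $nd$ in \cite{Joshi,Amir}.

\subsection{Generic Moments}
Amir, Gortler, Avni, Ravina and Dym \cite{Amir}, extending a method of Dym and Gortler \cite{DG}, showed that $2nd+1$ generic moments from suitable families suffice on $\R^d$. The same number works on any manifold (see the Appendix). Therefore
\begin{equation}\label{known}
nd\le s_n(\X)\le m_n(\X)\le 2nd+1 .
\end{equation}
We are not aware of an earlier result that closes this factor of two in high dimensions.

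\subsection{Non-embedding Theorems}
Some special cases are implicit in classical topology. The space $(S^2)^{(n)}$ is the complex projective space $\mathbb{CP}^n$. Atiyah and Hirzebruch \cite{AH} showed that it does not embed in $\R^{4n-2\alpha(n)}$, where $\alpha(n)\le\log_2(n+1)$ is the number of ones in the binary expansion of $n$. This also gives a bound for $\R^3\supset S^2$. Samples of size two lead to the symmetric bilinear maps studied by Hopf \cite{Hopf}.

Bounds involving $\alpha(n)$, similar in shape to the first bound of our Theorem \ref{general}, appear in the theory of regular and skew embeddings \cite{CH,BLZ}, with corrections in \cite{BCCLZ}. Those problems require linear or affine independence, whereas we only require distinct sums.

\subsection{Focus on the Factor Two}
We obtain the following results.
\begin{itemize}
\item On the circle, $m_n(S^1)=2n$ for every $n$. So the count in Proposition 1 of \cite{BS} is optimal among all continuous moments (Theorem \ref{circle}).
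\item If $\X$ is closed and both $n$ and $d\ge2$ are powers of two, then $s_n(\X)\ge(2n-1)d+1$. This is within $d$ of the upper bound in (\ref{known}) (Theorem \ref{closed}).
\item On a closed orientable surface, $4n-1$ explicit moments suffice. This is optimal when $n$ is a power of two, and within $2\alpha(n)-2$ of optimal for every $n$ (Theorem \ref{surface}).
\item For every $d\ge3$ and $n\ge2$, the lower bound in (\ref{known}) is not attained. If $d-1$ runs through the powers of two and both $n$ and $d$ tend to infinity, then $m_n(\R^d)/(nd)\to2$ (Theorem \ref{general}).
\end{itemize}

Section 2 settles the circle. Section 3 develops a test which shows that a statistic must take the same value on two samples. Section 4 proves the bounds in higher dimensions. Examples, discussion and a conclusion occupy Sections 5 to 7.

\section{Empirical Moments on the Circle}

\subsection{The Fourier Moments}
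Let $Z_1,\ldots,Z_n$ be complex numbers of modulus one, with elementary symmetric functions $e_0=1,e_1,\ldots,e_n$. These determine the sample. By Newton's identities, the first $k$ Fourier moments and $e_1,\ldots,e_k$ determine each other. Since $\overline{Z_j}=1/Z_j$,
\begin{equation}\label{selfinv}
e_{n-k}=e_n\,\overline{e_k},\qquad 0\le k\le n .
\end{equation}
Hence $e_1,\ldots,e_{\lfloor n/2\rfloor}$ and $e_n$ determine the sample, and $s_n(S^1)\le n+2$. A lower bound of $2n$ must therefore use the fact that moments are averages.

\subsection{Solution for Arbitrary Continuous Moments}
For samples $x,y$ on the circle of length $2\pi$, let
\[
W(x,y)=\min_\sigma\sum_{i=1}^n\mathrm{dist}(x_i,y_{\sigma(i)}),
\]
where $\sigma$ runs over permutations and dist is arc length. The proof below adapts the Borsuk--Ulam argument for the Hobby--Rice theorem and for necklace bisection \cite{HR,Pinkus,AW}.

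\begin{theorem}\label{circle}
For every $n\ge1$ and every continuous $\phi:S^1\to\R^{2n-1}$, there are two samples $x,y$ of size $n$, each without ties, that have the same value of $P_n(\phi)$ and satisfy $W(x,y)=\pi$. Hence $m_n(S^1)=2n$. The constant $\pi$ cannot be increased.
\end{theorem}
\begin{proof}
Regard $\phi$ as a $2\pi$-periodic function. For $t=(t_1,\ldots,t_{2n+1})$ on the unit sphere $S^{2n}$, put $a_0=0$ and $a_j=2\pi(t_1^2+\cdots+t_j^2)$. Define
\[
G(t)=\sum_{j=1}^{2n+1}\mathrm{sgn}(t_j)\,\big(\phi(a_j)-\phi(a_{j-1}),\;a_j-a_{j-1}\big)\in\R^{2n}.
\]
The $j$-th term tends to zero with $t_j$, so $G$ is continuous. It is also odd. By the Borsuk--Ulam theorem, $G(t)=0$ for some $t$.

Let $A\subset S^1$ be the union of the arcs $[a_{j-1},a_j]$ with $t_j>0$. The last coordinate of $G$ shows that $A$ has length $\pi$. Discard the arcs of length zero. Around the circle, the number of sign changes is even, positive and at most $2n+1$. So $A$ consists of $k$ disjoint arcs $[x_i,y_i]$, with $1\le k\le n$ and with $2k$ distinct endpoints.

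The increments of $\phi$ around the whole circle sum to zero. Since $G(t)=0$, the increments over $A$ also sum to zero, that is,
\[
\sum_{i=1}^k\phi(x_i)=\sum_{i=1}^k\phi(y_i).
\]
Adding the same $n-k$ new distinct points to both lists gives two samples with equal moments.

Matching $x_i$ with $y_i$ gives $W(x,y)\le\pi$. Let $g$ have slope $1$ on $A$ and slope $-1$ elsewhere. It is periodic and $1$-Lipschitz, so
\[
W(x,y)\ge\sum_{i=1}^n g(y_i)-\sum_{i=1}^n g(x_i)=\pi .
\]
Thus $2n-1$ moments never suffice, while the $2n$ real Fourier moments do.

For the last claim, take the first $n-1$ Fourier moments, padded with a zero. Two different samples with these moments in common share $e_1,\ldots,e_{n-1}$ and differ in $e_n$. By (\ref{selfinv}), $e_1=\cdots=e_{n-1}=0$. Both samples are then regular $n$-gons, and $W(x,y)\le n\cdot\pi/n=\pi$. \done
\end{proof}

\section{Detection of Indistinguishable Samples}
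Cohomology has coefficients in $\mathbb{F}_2$ unless stated otherwise. We write $\nu_2$ for the $2$-adic valuation and recall that $\nu_2(j!)=j-\alpha(j)$.

\subsection{The Space of Samples}
A compact polyhedron which is a manifold without boundary outside a closed subset of codimension at least two has a fundamental class mod $2$. It is the sum of the top-dimensional simplices. Consider a map between two such polyhedra of equal dimension, where the regular part of the target is connected. If the map is a covering with an odd number of sheets over some nonempty open set, then it has degree one mod $2$. In that case it pulls back the nonzero top cohomology class to a nonzero class.

If $\X$ is closed and $d\ge2$, then $\X^{(n)}$ is such a polyhedron, because the samples with ties have codimension $d$.

By the Dold--Thom theorem \cite{DT}, the infinite symmetric product of $S^d$ is an Eilenberg--MacLane space $K(\mathbb{Z},d)$. Let $u\in H^d((S^d)^{(n)};\mathbb{Z})$ be the restriction of its fundamental class. For closed $\X$, collapsing the complement of a ball gives a map $\X\to S^d$, and hence a map $\X^{(n)}\to(S^d)^{(n)}$. We also write $u$ for the pullback to $\X^{(n)}$, and for its reduction mod $2$.

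\begin{lemma}\label{power}
If $\X$ is closed and $d\ge2$ is even, then $u^n\neq0$ in $H^{nd}(\X^{(n)})$.
\end{lemma}
\begin{proof}
As $d$ is even, permutations preserve the orientation of $(S^d)^n$. So $(S^d)^{(n)}$ has an integral fundamental class, and the quotient map has degree $n!$. The class $u$ pulls back to $u_1+\cdots+u_n$, where $u_i$ is the generator on the $i$-th factor. We have
\[
(u_1+\cdots+u_n)^n=n!\,u_1\cdots u_n .
\]
Hence $u^n$ takes the value $1$ on the fundamental class of $(S^d)^{(n)}$. Finally, $\X^{(n)}\to(S^d)^{(n)}$ is a homeomorphism over the samples that avoid the collapsed point, so it has degree one mod $2$. \done
\end{proof}

\subsection{The Test}
We recall the facts about Steenrod squares that we need \cite[Chapters I and II]{SE}.
\begin{description}
\item[(S1)] The total square $\Sq=\sum_{i\ge0}\Sq^i$ is natural and multiplicative, and commutes with suspension. We have $\Sq^0=1$, $\Sq^iv=v^2$ if $i=\deg v$, and $\Sq^iv=0$ if $i>\deg v$.
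\item[(S2)] A sequence $I=(i_1,\ldots,i_l)$ of positive integers is admissible if all $r_j=i_j-2i_{j+1}$ are nonnegative, where $i_{l+1}=0$. Its length is $l$, its degree is $\sum_j(2^j-1)r_j$, and its excess is $\sum_jr_j$. The admissible monomials $\Sq^I=\Sq^{i_1}\cdots\Sq^{i_l}$ form a basis of the Steenrod algebra. If the excess of $I$ exceeds $\deg v$, then $\Sq^Iv=0$.
\item[(S3)] The Steenrod algebra has an endomorphism $V$ with $V(\Sq^{2i})=\Sq^i$ and $V(\Sq^{2i+1})=0$.
\end{description}
Let $\bSq=\sum_{i\ge0}\bSq^i$ be the inverse of $\Sq$. It is also multiplicative. For a class $w$ of degree one,
\begin{equation}\label{degone}
\bSq\, w=w+w^2+w^4+w^8+\cdots,
\end{equation}
as one checks by applying $\Sq$ to the right side.

The following criterion is due to Thom \cite{Thom}. We include its proof to make clear that no smoothness is needed.

\begin{lemma}\label{test}
Let $Y$ be a compact polyhedron, and let $v\in H^r(Y)$ satisfy $\bSq^iv\ne0$. If $F:Y\to\R^N$ is continuous and injective, with $N\ge1$, then $N\ge r+2i+1$.
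\end{lemma}
\begin{proof}
The map $F$ is an embedding and $Y$ is an absolute neighbourhood retract. So there are an open set $U\supset F(Y)$ and a continuous $\rho:U\to Y$ with $\rho F=\mathrm{id}$. Put $v'=\rho^*v$. Then $\bSq^iv'\ne0$.

Let $H_c^*$ denote cohomology with compact supports, and let
\[
\textstyle\int:H_c^*(U)\to H_c^*(\R^N)=\mathbb{F}_2
\]
be extension by zero. By Poincar\'e duality there is $z\in H_c^{N-r-i}(U)$ with $\int\bSq^i(v')\,z=1$. Extension by zero commutes with $\Sq$, and $\Sq$ acts as the identity on $H_c^*(\R^N)$. Therefore
\[
\textstyle 1=\int\bSq(v')\,z=\int\Sq\big(\bSq(v')\,z\big)=\int v'\,\Sq(z)=\int v'\,\Sq^iz .
\]
The natural map $H_c^*(U)\to H^*(U)$ factors through $H_c^*(\R^N)\to H^*(\R^N)$, which is zero. Hence $z^2=0$. Since $\Sq^iz\ne0$, (S1) now gives $N-r-i>i$. \done
\end{proof}

\subsection{The Test on the Space of Samples}
Lemma \ref{test} is strongest when a class of low degree is carried to the top degree. We show that this happens for $u$. We use the following theorem of Nakaoka \cite{Nakaoka}; see also \cite{MP}.
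\begin{description}
\item[(N)] If $n=2^k$ and $I$ is admissible of length greater than $k$, then $\Sq^Iu=0$ in $H^*((S^d)^{(n)})$.
\end{description}
This is usually stated in the stable range, where $d$ is large compared with the degree of $I$. It follows for every $d$, because the natural map $\Sigma\big((S^d)^{(n)}\big)\to(S^{d+1})^{(n)}$ pulls $u$ back to the suspension of $u$.

\begin{proposition}\label{key}
Let $\X$ be closed, and let $n=2^k$ and $d\ge2$ be powers of two. Then $\bSq^{(n-1)d}u=u^n\neq0$ in $H^{nd}(\X^{(n)})$.
\end{proposition}
\begin{proof}
By naturality and Lemma \ref{power}, it suffices to prove the equality for $\X=S^d$. It is trivial for $k=0$, so let $k\ge1$. Put
\[
I_d=(2^{k-1}d,\ldots,2d,d).
\]
By (S1), $\Sq^{I_d}u=u^n$.

Expand $\bSq^{(n-1)d}$ in admissible monomials. By (S2) and (N), a monomial can be nonzero on $u$ only if its excess is at most $d$ and its length is at most $k$. Its degree is then at most $(2^k-1)d$, with equality only if $r_k=d$ and all other $r_j$ vanish. So only $\Sq^{I_d}$ can contribute. Let $c_d$ be its coefficient in $\bSq^{(n-1)d}$. We must show that $c_d=1$.

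Since $V(\Sq)=\Sq$, we have $V(\bSq)=\bSq$, that is, $V(\bSq^{2i})=\bSq^i$. The map $V$ kills an admissible monomial with an odd entry, and halves the entries of every other one. Comparing coefficients gives $c_{2j}=c_j$ for all $j\ge1$. As $d$ is a power of two, $c_d=c_1$.

Let $w$ generate $H^1(\RP^\infty)$. By (\ref{degone}), $\bSq^{n-1}w=w^n\ne0$. The only admissible sequence of degree $n-1$ and excess at most one is $I_1$. Hence $c_1=1$. \done
\end{proof}

\section{Overall Bounds in Higher Dimensions}

\subsection{Closed Manifolds}
\begin{theorem}\label{closed}
Let $n\ge1$ and $d\ge2$ be powers of two. Every closed manifold $\X$ of dimension $d$ satisfies
\[
(2n-1)d+1\le s_n(\X)\le m_n(\X)\le 2nd+1 .
\]
For the space of axes $\X=\RP^d$, the lower bound improves to $2nd$.
\end{theorem}
\begin{proof}
The upper bound is (\ref{known}). For the lower bound, apply Lemma \ref{test} to $Y=\X^{(n)}$ and $v=u$. By Proposition \ref{key} we may take $r=d$ and $i=(n-1)d$.

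Now identify $\RP^d$ with the nonzero real binary forms of degree $d$, up to scale. Multiplication gives a map $(\RP^d)^{(n)}\to\RP^{nd}$. Over the forms with $nd$ distinct real roots it is a covering with $(nd)!/(d!^n\,n!)$ sheets. This number is odd, since its valuation is
\[
(nd-1)-n(d-1)-(n-1)=0 .
\]
So the pullback $w$ of the generator of $H^1(\RP^{nd})$ satisfies $w^{nd}\ne0$. By (\ref{degone}), $\bSq^{nd-1}w=w^{nd}$. Lemma \ref{test} with $r=1$ and $i=nd-1$ gives the bound $2nd$. \done
\end{proof}

\subsection{Spherical and Toroidal Data}
On surfaces, empirical moments attain the number $(2n-1)d+1=4n-1$. The lower bound in the next theorem is that of Atiyah and Hirzebruch \cite{AH}. We repeat their argument in a form that covers continuous maps.

\begin{theorem}\label{surface}
For every closed orientable surface $\X$ and every $n\ge1$,
\[
4n-2\alpha(n)+1\le s_n(\X)\le m_n(\X)\le4n-1 .
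\]
In particular, $m_n(\X)=4n-1$ when $n$ is a power of two.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $\Omega\subset\mathbb{C}$ be a closed disc with as many holes as the genus of $\X$. Then $\X$ is homeomorphic to
\[
\{(z,h)\in\Omega\times\R:\ |h|=\mathrm{dist}(z,\partial\Omega)\}.
\]
So we may assume that $\X\subset\mathbb{C}\times\R$ meets each vertical line in at most two points. Take the moments of
\begin{equation}\label{moments}
z,\ z^2,\ \ldots,\ z^n\qquad\textnormal{and}\qquad h,\ hz,\ \ldots,\ hz^{n-1}.
\end{equation}
These are $2n+(2n-1)$ real functions.

The first group determines the distinct projections $z_1,\ldots,z_l$ of the sample and their multiplicities. Let $H_j$ be the sum of the heights of the sample points over $z_j$. The second group gives $\sum_jH_jz_j^k$ for $0\le k<n$. Since $l\le n$, this Vandermonde system determines every $H_j$. At most two heights are possible over $z_j$, so $H_j$ and the multiplicity determine how often each occurs.

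\emph{Lower bound.} A complex structure on $\X$ makes $Y=\X^{(n)}$ a compact complex manifold of complex dimension $n$. Suppose that $F:Y\to\R^{2p}=\mathbb{C}^p$ is continuous and injective. Take $U$ and $\rho$ as in Lemma \ref{test}, and let $E$ be the line bundle on $U$ with first Chern class $\rho^*u$.

Let $K_c$ denote complex $K$-theory with compact supports, and let $\xi=F_!(1)\in K_c(U)$ be the direct image of $1$. It is defined using any smooth map homotopic to $F$. The differentiable Riemann--Roch theorem \cite{AHRR} gives $\mathrm{ch}(\xi)=F_*\mathrm{Td}(Y)$. Hence
\[
Q(t):=\int_U\mathrm{ch}(\xi)\,e^{t\rho^*u}=\int_Ye^{tu}\,\mathrm{Td}(Y).
\]
Every class in $K_c(U)$ extends by zero to $S^{2p}$, so its Chern character has an integer integral, by Bott periodicity. Applied to $\xi E^t$, this shows that $Q$ takes integer values on the integers. Thus
\[
Q(t)=\sum_{j=0}^nb_j\binom tj,\qquad b_j\in\mathbb{Z},
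\]
and $b_n=\int_Yu^n$ is odd by Lemma \ref{power}. The valuation $\nu_2\binom{1/2}{j}=-j-\nu_2(j!)$ is strictly decreasing in $j$. It follows that
\[
\nu_2\big(Q(1/2)\big)=-2n+\alpha(n).
\]

As in Lemma \ref{test}, $\xi^2=0$. The second Adams operation therefore satisfies $\psi^2\xi=\xi^2-2\lambda^2\xi=-2\lambda^2\xi$. It multiplies the part of the Chern character in degree $2j$ by $2^j$. So
\[
2^pQ(1/2)=\int_U\mathrm{ch}(\psi^2\xi\cdot E)=-2\int_U\mathrm{ch}(\lambda^2\xi\cdot E)
\]
is an even integer. This forces $p>2n-\alpha(n)$, so no continuous injection into $\R^{4n-2\alpha(n)}$ exists. \done
\end{proof}

\subsection{Arbitrary Manifolds and Sample Sizes}
\begin{theorem}\label{general}
Let $\X$ be any manifold of dimension $d\ge3$, and let $D$ be the least power of two with $D\ge d$. For every $n\ge1$,
\begin{align}
s_n(\X)&\ge nd+(D-d)\,(n-\alpha(n)),\label{first}\\
s_n(\X)&\ge nd+(D-d+1)\,\lfloor n/2\rfloor.\label{second}
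\end{align}
In particular, if $d-1$ is a power of two, then $s_n(\X)\ge2(d-1)n-(d-2)\alpha(n)$.
\end{theorem}
\begin{proof}
By restricting to a chart we may take $\X=\R^d$. Put $q=D/2$, so that $2\le q\le d-1$. Let $F:(\R^d)^{(n)}\to\R^N$ be continuous and injective.

\emph{Proof of (\ref{first}).} Write $n=n_1+\cdots+n_\alpha$ as a sum of $\alpha=\alpha(n)$ powers of two. Choose $\alpha$ disjoint copies of $S^q\times\R^{d-q}$ in $\R^d$. In the $j$-th copy, place $n_j$ points on a common sphere $S^q\times\{t_j\}$. Let $(t_1,\ldots,t_\alpha)$ range over the unit sphere of $\R^e$, where $e=\alpha(d-q)\ge1$. This embeds the polyhedron
\[
Y=(S^q)^{(n_1)}\times\cdots\times(S^q)^{(n_\alpha)}\times S^{e-1}
\]
in $(\R^d)^{(n)}$.

Let $v=u\times\cdots\times u\times\omega$, where $\omega\in H^{e-1}(S^{e-1})$ is nonzero. Its degree is $r=\alpha d-1$. Since $\bSq$ is multiplicative, the top-degree part of $\bSq\,v$ is the product of the top-degree parts on the factors. By Proposition \ref{key},
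\[
\bSq^{(n-\alpha)q}v=u^{n_1}\times\cdots\times u^{n_\alpha}\times\omega\ne0 .
\]
Lemma \ref{test} gives $N\ge\alpha d+D(n-\alpha)$, which is (\ref{first}).

\emph{Proof of (\ref{second}).} Here we group the points in pairs and, as in \cite{Hopf}, use multiplication of polynomials. Identify $\R^{q+1}\subset\R^d$ with the real polynomials of degree at most $q$. Let $C$ be the set of pairs $(f,g)$ of such polynomials with $|f|=|g|$, under the identifications
\[
(f,g)\sim(g,f)\sim(-f,-g).
\]
It is a manifold of dimension $2q+1$ outside the set $f=\pm g$, which has codimension $q\ge2$.

The product $[f,g]\mapsto fg$ is a proper map $C\to\R^{2q+1}$. Over the polynomials with $2q$ distinct real roots, it is a covering with one sheet for each unordered division of the roots into two halves. The number of sheets, $\frac12\binom{2q}{q}$, is odd, because $\nu_2\binom{2q}q=\alpha(q)=1$.

Put $a=\lceil n/2\rceil$, $b=\lfloor n/2\rfloor$ and $L=ad+b(2q+1)$. Then $L$ is the right side of (\ref{second}). Define $\mu:(\R^d)^a\times C^b\to\R^L$ by
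\[
\mu\big(t_1,\ldots,t_a,[f_1,g_1],\ldots,[f_b,g_b]\big)=(t_1,\ldots,t_a,f_1g_1,\ldots,f_bg_b),
\]
and let $Z=\mu^{-1}(S^{L-1})$. Let $\tau$ change the signs of all $t_j$ and all $g_j$. Then $\mu\tau=-\mu$, so $\tau$ is a free involution of $Z$.

The space $Z/\tau$ is the quotient of a compact semialgebraic set by a finite linear group, so it is a polyhedron. Since $|\mu|$ has positive derivative along dilations, $Z/\tau$ is a manifold of dimension $L-1$ outside a set of codimension at least two. The map $Z/\tau\to\RP^{L-1}$ induced by $\mu$ has an odd number of sheets over an open set. Hence the class $w\in H^1(Z/\tau)$ of the double cover satisfies $w^{L-1}\ne0$.

Fix centres $c_1,\ldots,c_a\in\R^d$. For $\zeta\in Z$, let $x(\zeta)$ be the sample consisting of
\[
c_j+t_j\pm(f_j+g_j),\qquad 1\le j\le b,
\]
together with $c_a+t_a$ if $n$ is odd. As $Z$ is compact, we can take the centres so far apart that the groups always lie in fixed disjoint balls.

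Suppose that $x(\zeta)=x(\tau\zeta)$. Comparing the means of the groups gives $t_j=0$ for all $j$. Comparing the pairs gives $f_j+g_j=\pm(f_j-g_j)$, so $f_jg_j=0$. Then $\mu(\zeta)=0$, which is impossible on $Z$.

Thus $F(x(\zeta))-F(x(\tau\zeta))$ never vanishes, and it changes sign under $\tau$. It induces a map $Z/\tau\to\RP^{N-1}$ which pulls the generator back to $w$. So $w^N=0$, and $N\ge L$.

The final assertion is (\ref{first}) with $D=2(d-1)$. \done
\end{proof}

\subsubsection{Remark:} When $d-1$ is a power of two, the ratio of the last bound to $nd$ is at least $2-2/d-\log_2(n+1)/n$. Hence no bound $s_n(\R^d)\le c\,nd+O(n+d)$ with $c<2$ holds for all $n$ and $d$. By (\ref{second}), for $n\ge2$ we have $m_n(\R^d)=nd$ if and only if $d\le2$.

\section{Examples}
Table 1 collects the bounds for some familiar sample spaces.

\begin{table}[h]
\centering
\caption{Bounds on the Number of Empirical Moments $m_n$}
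\begin{tabular}{|c|c|c|c|c|}
\hline
Sample space & Sample size & $nd$ & Lower bound & Upper bound\\
\hline
$S^1$ & all $n$ & $n$ & $2n$ & $2n$\\
$S^2$, $(S^1)^2$ & all $n$ & $2n$ & $4n-2\alpha(n)+1$ & $4n-1$\\
$\RP^2$ & $n=2^k$ & $2n$ & $4n$ & $4n+1$\\
$\R^3$, $S^3$, $SO(3)$ & all $n$ & $3n$ & $3n+2\lfloor n/2\rfloor$ & $6n+1$\\
$\R^4$ & all $n$ & $4n$ & $4n+\lfloor n/2\rfloor$ & $8n+1$\\
$S^4$, $(S^1)^4$ & $n=2^k$ & $4n$ & $8n-3$ & $8n+1$\\
$\R^5$ & all $n$ & $5n$ & $8n-3\alpha(n)$ & $10n+1$\\
$\R^{65}$ & all $n$ & $65n$ & $128n-63\alpha(n)$ & $130n+1$\\
\hline
\end{tabular}
\end{table}

\subsection{The Sphere and the Torus}
On the unit sphere $|z|^2+h^2=1$, the functions (\ref{moments}) are the spherical harmonics of degree $k$ and orders $k$ and $k-1$, for $1\le k\le n$. On the torus with angles $(\theta_1,\theta_2)$, take $z=(2+\cos\theta_2)e^{i\theta_1}$ and $h=\sin\theta_2$. The functions (\ref{moments}) are then trigonometric polynomials.

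\subsection{Three Points on the Sphere}
The restriction on $n$ in Theorem \ref{closed} cannot simply be dropped. For $n=3$, replace the second group in (\ref{moments}) by $h$, $hz$ and $h|z|^2$. No three points of a paraboloid are collinear, so the vectors $(1,z_j,|z_j|^2)\in\R^4$ at three distinct points are linearly independent. The sums $H_j$ are again determined. Hence $m_3(S^2)\le10$, whereas $(2n-1)d+1=11$.

\section{Discussions}

\subsection{Regarding Continuity and Exceptional Samples}
Continuity is essential. The functions $\theta,\ldots,\theta^n$ on $[0,2\pi)$ have a single point of discontinuity on the circle, and their $n$ averages determine the sample.

It also matters that every sample is to be recovered, as in Proposition 1 of \cite{BS}. By (\ref{selfinv}), the first $\lceil n/2\rceil$ Fourier moments determine each sample with $e_{\lfloor n/2\rfloor}\ne0$, and hence almost every sample. Our results are worst-case statements.

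\subsection{Regarding the Remaining Gaps}
We have not determined $m_n(\R^d)$ in general. In $\R^3$ it lies between $4n-1$ and $6n+1$. When $d$ is a large power of two, or slightly smaller than one, Theorem \ref{general} stays close to $nd$. We also do not know whether $m_n(S^4)/n$ tends to $8$ along all sample sizes, as it does along the powers of two.

\section{Conclusion}
No system of continuous moments determines every circular sample with fewer real numbers than the Fourier moments used in \cite{BS}. About twice the number of coordinates is also needed on closed orientable surfaces for large $n$, and on closed manifolds whose dimension is a power of two when $n$ is a large power of two. The same holds in $\R^d$ for large $n$ when $d-1$ is a large power of two. The factor two in the general upper bound $2nd+1$ is therefore the best possible.

\section*{Appendix}
\subsection*{The Upper Bound $2nd+1$ on a Manifold}
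This is Whitney's projection argument. Embed $\X$ smoothly in a Euclidean space. The averages of all monomials of degree at most $n$ determine every one-dimensional projection of the sample, and hence the sample.

Suppose that a smooth $\phi:\X\to\R^N$ determines the sample and that $N>2nd+1$. The vectors
\[
t\sum_{i=1}^n\big(\phi(x_i)-\phi(y_i)\big),\qquad t\in\R,\quad x,y\in\X^n,
\]
form a smooth image of a manifold of dimension $2nd+1$, so they have measure zero in $\R^N$. Projecting $\phi$ along a vector outside this set gives $N-1$ moments which still determine the sample. Repeat until $N=2nd+1$.

\end{document}
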